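# A Short Proof of Fast No-Regret Convergence in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daskalakis, Deckelbaum and Kim proved that one learning algorithm can have the optimal average regret $O(1/\sqrt{T})$ against every adversary, and yet reach the value of a zero-sum game at rate $O(\log T/T)$ when both players adopt it. We give a short, elementary proof of their theorem, with rate $O(1/T)$. Our algorithm updates multiplicative weights once every four rounds, and in between it plays linear perturbations of the current distribution. If the opponent does likewise, a covariance identity shows that the perturbations earn enough to cancel the error term in the textbook analysis of multiplicative weights. This cancellation holds separately for each player and for each group of four rounds.

JEL classification: C72, C73

## 1. Introduction

The minimax theorem [10] assigns a value to every finite zero-sum game, and no-regret learning explains how players who have never seen the payoff matrix can find it. If both run the multiplicative weights update (MWU) algorithm for $T$ rounds, their average payoffs come within $O(1/\sqrt T)$ of their values [5]. No algorithm guarantees a smaller order of average regret against an adversary [1].

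An opponent who is also learning, however, is more predictable than an adversary. Daskalakis, Deckelbaum and Kim [3] used this to obtain the rate $O(\log T/T)$ between honest players while keeping the optimal adversarial guarantee. Their players jointly simulate Nesterov's excessive gap technique, check each other's progress, and repeatedly guess a bound on the unknown size of the game.

Simpler routes have since been found, and we review them in Section 2.2. Most bound the total movement of both players over the whole history of play. A recent one instead modifies the weights and the potential function of MWU. We ask: *Does fast convergence follow from the ordinary analysis of multiplicative weights, applied to one player at a time?* We show that it does, for an algorithm we call TiltedMWU.

**Theorem 1.** *Let $n,m\ge 2$ and $u>0$.*

*(i) Suppose TiltedMWU plays the distributions $x_1,x_2,\ldots$ over $n$ experts against arbitrary payoff vectors $\ell_1,\ell_2,\ldots\in[-u,u]^n$, each revealed after the corresponding play. Then for every $T\geq 1$,*

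$$\frac1T\sum_{t=1}^T x_t^{\mathrm T}\ell_t\ \ge\ \max_{i}\frac1T\sum_{t=1}^T\ell_t(i)-18u\sqrt{\frac{\ln n}{T}}.$$

*(ii) Suppose both players of a zero-sum game $(-A,A)$, with $A\in[-u,u]^{n\times m}$, run TiltedMWU. In round $t$ they play $x_t$ and $y_t$, and observe $-Ay_t$ and $A^{\mathrm T}x_t$, respectively. Then for every $T\geq1$ their total regrets are at most $u(40\ln n+6)$ and $u(40\ln m+6)$. If $v$ is the row player's value and $k=\max\{n,m\}$, then*

$$\left|\frac1T\sum_{t=1}^T x_t^{\mathrm T}(-A)y_t-v\right|\ \le\ \frac{u(40\ln k+6)}{T},$$

*and $\left(\frac1T\sum_t x_t,\frac1T\sum_t y_t\right)$ is a $\frac{u(80\ln k+12)}{T}$-approximate min-max equilibrium.*

This contains Theorem 1 of [3], where the convergence rate is $O\big(u\log k\,(\log T+(\log k)^{3/2})/T\big)$. Like the protocol of [3], TiltedMWU is *strongly uncoupled*:

- a player needs to know only $u$ and his own number of strategies;
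- he stores a constant number of vectors and scalars.

The algorithm does not depend on $T$, and the players need not agree on who is the row player. The rate $1/T$ is optimal by Theorem 2 of [3], and it has been attained before. Our contribution is the proof.

*Future work.* Our players must count rounds from a common start, as in [3], and our constants are not optimized. It would be interesting to find an equally short argument that needs no common clock, or one that handles three or more players.

*Structure.* Section 2 describes the model and earlier proofs. Section 3 defines the protocol and states two lemmas. Sections 4 through 6 prove the lemmas and Theorem 1.

## 2. Experts, Uncoupled Play, and Plan of the Proof

### 2.1. Regret with Respect to Experts.

Let $\Delta_n$ be the set of distributions on $\{1,\ldots,n\}$. In round $t$ a learner picks $x_t\in\Delta_n$, then sees $\ell_t\in[-u,u]^n$ and earns $x_t^{\mathrm T}\ell_t$. The vector $\ell_t$ may depend on $x_1,\ldots,x_t$. His *total regret* is

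$$R_T=\max_i\sum_{t=1}^T\ell_t(i)-\sum_{t=1}^T x_t^{\mathrm T}\ell_t .$$

The learner divides all payoffs by $u$, so **from now on $u=1$**. One round then adds at most $2$ to the regret.

### 2.2. Strongly-Uncoupled Play.

In a two-player game $(B,C)$ with $B,C\in[-1,1]^{n\times m}$, the players simultaneously choose $x_t\in\Delta_n$ and $y_t\in\Delta_m$. The row player then sees only the payoff vector $By_t$, and the column player sees only $C^{\mathrm T}x_t$. A player is *honest* if he follows the protocol. A pair of strategies is an *$\epsilon$-approximate equilibrium* if neither player can gain more than $\epsilon$ by deviating. The zero-sum case is $(B,C)=(-A,A)$, and we use this assumption only in the last step of the proof.

*Comparison with proofs in the literature:* There are three main alternatives to the argument of [3].

- **Optimism.** Rakhlin and Sridharan [12] obtained fast convergence from optimistic mirror descent, at the cost of a logarithmic factor against adversaries. The method was developed in [15, 8, 7]. Tsuchiya, Ito and Luo [17] obtain both guarantees of [3] from optimistic MWU with an adaptive step size. This route derives a regret bound with a negative movement term from the strong convexity of entropy, and controls the sum generated by the adaptive steps. It then adds the two players' bounds, uses the nonnegativity of their combined regret to bound their total movement, and substitutes the result back.

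- **Alternation.** Tao and Zheng [16] and Zhang [18] obtain regret $O(\log n)$ when the players update in turns. Staggering the players and adding a fallback to MWU turns either result into Theorem 1, up to constants. These are the closest results to ours. In [16], the weights carry a quadratic correction whose center solves an optimization problem in every round. A correspondingly modified potential is shown to be monotone through a Hessian computation.

- **Many-player methods.** Soleymani and Piliouras [14] and Ha and Luo [6] obtain constant regret, together with an adversarial guarantee, for any number of players. Their algorithms are tuned with a common bound on the numbers of strategies, and their more general analyses are considerably longer.

Our proof needs no strong convexity, movement bound, self-tuning step size or modified potential. Every strategy has a closed form, and all reasoning about the opponent is confined to four consecutive rounds.

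*Ideas taken from earlier work:* The linear perturbation in Section 3.1 is the discrete replicator step, which is used as an optimistic correction in [16, 14]. Taking several contracting steps from a fixed base point is the idea behind Nemirovski's prox-method [9] and Clairvoyant MWU [11]. The latter uses logarithmically many steps and bounds the regret on a subsequence of rounds. Lemma 2 adapts the standard variance bound for MWU [2, 13], and we prove it in full. Lowering the step size only after an inequality valid in honest play has failed follows [4, Appendix D]. To our knowledge, the four-round schedule and Lemma 3 are new.

### 2.3. Plan of the Proof.

The usual analysis of MWU charges the learner, at each update, an error proportional to the variance of the payoff vector. We arrange for an honest player to earn this amount back.

- In Section 3 we group the rounds into *blocks* of four, with one update per block. The *deficit* of a block measures the error less the extra earnings from the perturbations.
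- In Section 4 we show that no deficit is positive when both players are honest.
- In Section 5 we bound the regret in terms of the deficits. A player who sees a positive deficit moves to the usual decreasing step size, which gives part (i).
- In Section 6 we deduce part (ii).

## 3. The TiltedMWU Protocol

### 3.1. Tilting a Distribution.

Given $p\in\Delta_n$, we regard a vector $z\in\mathbb R^n$ as the random variable $z(i)$ with $i\sim p$. We write $\mathrm E_p$, $\mathrm{Cov}_p$ and $\sigma_p$ for mean, covariance and standard deviation. Note that $\sigma_p(z)\le\|z\|_\infty$.

For a step size $0<c\le\frac14$ and $z\in[-2,2]^n$, define the *tilt of $p$ toward $z$* by

$$p[z](i)=p(i)\,\big(1+c\,(z(i)-\mathrm E_p z)\big).$$

These numbers are nonnegative and sum to $1$, so $p[z]\in\Delta_n$. The map $z\mapsto p[z]$ is affine, and $p[0]=p$. For every vector $\ell$,

$$p[z]^{\mathrm T}\ell=\mathrm E_p\ell+c\,\mathrm{Cov}_p(z,\ell).\tag{1}$$

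By the Cauchy–Schwarz inequality,

$$\big\|p[z]-p[z']\big\|_1=c\,\mathrm E_p\big|(z-z')-\mathrm E_p(z-z')\big|\le\tfrac14\,\sigma_p(z-z').\tag{2}$$

### 3.2. The Protocol.

**Algorithm 1** (TiltedMWU). Set $S_0=0\in\mathbb R^n$. For each block $j=1,2,\ldots$:

1. If no earlier block had a positive deficit, use the step size $c_j=\frac14$. Otherwise use $c_j=\min\big\{\frac14,\sqrt{(\ln n)/j}\big\}$.

2. Let $p\in\Delta_n$ be given by $p(i)\propto\exp\big(c_jS_{j-1}(i)/10\big)$.

3. Play four rounds, tilting with step size $c_j$:

   | Round | 1 | 2 | 3 | 4 |
   |---|---|---|---|---|
   | Strategy played | $p$ | $p[a]$ | $p[b]$ | $p[a-b]$ |
   | Payoff vector then observed | $a$ | $b$ | $b'$ | $a'$ |

4. Put $L=a+b+b'+a'$ and $S_j=S_{j-1}+L$. Compute the *gain* $G$ and the *deficit* $D_j$:

$$G=\mathrm{Cov}_p(a,b)+\mathrm{Cov}_p(b,b')+\mathrm{Cov}_p(a-b,a'),\qquad D_j=\tfrac1{10}\,\sigma_p(L)^2-G.$$

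The player keeps one cumulative payoff vector, the distribution $p$, at most four recent payoff vectors, a round counter, and one bit for Step 1. A round takes $O(n)$ real operations. The protocol therefore meets the informational, storage and computational restrictions of [3].

### 3.3. Two Lemmas.

The first lemma holds against any opponent. We set $c_0=\frac14$.

**Lemma 2.** *For every sequence of payoff vectors in $[-1,1]^n$ and every $T\ge1$, with $J=\lfloor T/4\rfloor$,*

$$R_T\le\frac{10\ln n}{c_J}+\sum_{j=1}^J c_jD_j+6.$$

**Lemma 3.** *If both players of a game $(B,C)$ run TiltedMWU, then every deficit of each player is at most $0$.*

To see why Lemma 3 should hold, suppose that $b'=b$ and $a'=a$. The unpredictable term $\mathrm{Cov}_p(a,b)$ then cancels from the gain. What remains is $\sigma_p(a)^2+\sigma_p(b)^2$, which is enough to pay for the error. In honest play these two equalities fail only because the opponent reacts to the player's own first tilt. The discrepancy is therefore a small fraction of $\sigma_p(a)$, however many strategies the opponent has.

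## 4. A Block of Honest Play

*Proof of Lemma 3.* By symmetry it suffices to consider the row player. Fix a block. Let $q$ be the column player's distribution from Step 2, and let $\alpha=C^{\mathrm T}p$ and $\beta=C^{\mathrm T}p[a]$ be the first two vectors he observes. The row player observes

$$a=Bq[0],\qquad b=Bq[\alpha],\qquad b'=Bq[\beta],\qquad a'=Bq[\alpha-\beta].$$

Tilting is affine, so $q[\beta]-q[\alpha]=q[0]-q[\alpha-\beta]$. Hence, with $d=B\,(q[\beta]-q[\alpha])$,

$$b'=b+d,\qquad a'=a-d,\qquad L=2(a+b).$$

Any matrix $M$ with entries in $[-1,1]$ satisfies $\|Mw\|_\infty\le\|w\|_1$. Using this and (2) once for each player,

$$\sigma_p(d)\le\big\|q[\beta]-q[\alpha]\big\|_1\le\tfrac14\,\sigma_q(\beta-\alpha)\le\tfrac14\,\big\|p[a]-p\big\|_1\le\tfrac1{16}\,\sigma_p(a).$$

Let $V=\sigma_p(a)^2+\sigma_p(b)^2$. Expanding the gain and applying Cauchy–Schwarz,

$$\begin{aligned}
G&=\mathrm{Cov}_p(a,b)+\mathrm{Cov}_p(b,b+d)+\mathrm{Cov}_p(a-b,a-d)\\
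&=V+\mathrm{Cov}_p(2b-a,d)\\
&\ge V-\tfrac1{16}\big(2\sigma_p(a)\sigma_p(b)+\sigma_p(a)^2\big)\ \ge\ \tfrac78V.
\end{aligned}$$

On the other hand, $\sigma_p(L)^2=4\sigma_p(a+b)^2\le8V$. The deficit is therefore at most $\frac8{10}V-\frac78V\le0$. $\square$

## 5. Regret Against an Arbitrary Opponent

### 5.1. From Deficits to Regret.

*Proof of Lemma 2.* Put $\eta_j=c_j/10$. This sequence is nonincreasing. We use the usual potential

$$\Phi_\eta(S)=\frac1\eta\ln\Big(\frac1n\sum_{i=1}^ne^{\eta S(i)}\Big).$$

It satisfies $\Phi_\eta(0)=0$ and $\Phi_\eta(S)\ge\max_iS(i)-(\ln n)/\eta$. Also $\Phi_{\eta'}\le\Phi_\eta$ whenever $0<\eta'\le\eta$, by Jensen's inequality for the concave function $s\mapsto s^{\eta'/\eta}$.

Consider block $j$, and write $\eta=\eta_j$. By (1), the player's total payoff in this block is $P_j=\mathrm E_pL+c_jG$. The entries of $\eta(L-\mathrm E_pL)$ have absolute value at most $8/40$. Since $e^s\le1+s+s^2$ for $|s|\le1$, and $\ln(1+s)\le s$,

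$$\begin{aligned}
\Phi_\eta(S_j)-\Phi_\eta(S_{j-1})&=\mathrm E_pL+\frac1\eta\ln\mathrm E_p\,e^{\eta(L-\mathrm E_pL)}\\
&\le\mathrm E_pL+\eta\,\sigma_p(L)^2\ =\ P_j+c_jD_j.
\end{aligned}$$

Because $\Phi_{\eta_j}(S_{j-1})\le\Phi_{\eta_{j-1}}(S_{j-1})$, summing over the blocks gives

$$\max_iS_J(i)-\frac{\ln n}{\eta_J}\le\Phi_{\eta_J}(S_J)\le\sum_{j=1}^JP_j+\sum_{j=1}^Jc_jD_j.$$

This bounds the regret after $4J$ rounds. At most three rounds remain, and they add at most $6$. $\square$

### 5.2. The Adversarial Bound.

*Proof of Theorem 1(i).* Every payoff vector has standard deviation at most $1$, so $D_j\le\frac{16}{10}+1+1+2<6$ for all $j$.

In the sum $\sum_jc_jD_j$, the terms before the first positive deficit are nonpositive. The first positive term, if there is one, is at most $\frac32$. Every later term is at most $6\sqrt{(\ln n)/j}$. Moreover, $1/c_J\le4+\sqrt{J/\ln n}$. Using $\sum_{j\le J}j^{-1/2}\le2\sqrt J$ and $J\le T/4$, Lemma 2 gives

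$$R_T\le40\ln n+22\sqrt{J\ln n}+\tfrac{15}2\le51\ln n+11\sqrt{T\ln n},$$

where the last step also uses $n\ge2$. If $T\ge81\ln n$, the right side is at most $18\sqrt{T\ln n}$. If $T<81\ln n$, then $R_T\le2T\le18\sqrt{T\ln n}$. $\square$

## 6. Convergence When Both Players Are Honest

*Proof of Theorem 1(ii).* By Lemma 3 no deficit is ever positive, so both players keep the step size $\frac14$. Lemma 2 then bounds the regrets of the row and column players:

$$R_T\le40\ln n+6,\qquad R'_T\le40\ln m+6.\tag{3}$$

Let $\bar x$ and $\bar y$ be the average strategies, and let $\bar P=\frac1T\sum_tx_t^{\mathrm T}(-A)y_t$. By the definitions of regret and of the value,

$$\bar P-\frac{R'_T}T=\min_{y\in\Delta_m}\bar x^{\mathrm T}(-A)y\ \le\ v\ \le\ \max_{x\in\Delta_n}x^{\mathrm T}(-A)\bar y=\bar P+\frac{R_T}T.$$

Hence $|\bar P-v|\le\max\{R_T,R'_T\}/T$. The payoff $\bar x^{\mathrm T}(-A)\bar y$ lies between the same minimum and maximum, so neither player gains more than $(R_T+R'_T)/T$ by deviating from $(\bar x,\bar y)$. Substituting (3) and restoring the factor $u$ completes the proof. $\square$

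**Remark 4.** The derivation of (3) did not use the zero-sum assumption. In every two-player game, when both players are honest, each has total regret at most logarithmic in his own number of strategies, independently of $T$ and of the opponent's number of strategies.
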